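\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{THE}{Theorem}[section]
\newtheorem{CO}{Corollary}[section]
\newtheorem{LE}{Lemma}[section]
\newtheorem{PR}{Proposition}[section]
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bze}{\boldsymbol\zeta}
\newcommand{\eps}{\varepsilon}
\title{The slope process of regression quantiles\\ as a confidence distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a linear model, the slope components of the $\alpha$-regression quantile estimate the same parameter for every $\alpha$. We show that the values taken by one component, as $\alpha$ runs over $(0,1)$, serve as a confidence distribution for its target. With one regressor in general position, the values at $\alpha=k/n$ cut the line into $n$ intervals, each containing the true slope with probability exactly $1/n$.

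The main theorem allows $p$ regressors. The one of interest is randomized, or is a linear function of the others plus exchangeable noise. The fraction $G$ of levels at which its estimated coefficient does not exceed the true one satisfies
$$P(G\le\eps)\le(2+\eta)\eps+C\eta^{-3}p/n,\qquad 0<\eta\le1,$$
for all $n$ and $p$. The constant $C$ is absolute, and the errors and the other regressors are arbitrary. Neither the factor $2$ nor the order $p/n$ can be improved. For fixed designs satisfying Noether's condition, $G$ is asymptotically uniform whenever the errors are i.i.d.\ with a density, and the asymptotic bound $2\eps$ holds under heteroscedasticity.
\end{abstract}

\section{Introduction}

Let the observations follow the linear model
\begin{equation}\label{model}
Y_i=\beta_0+\mathbf x_i^{\top}\bbe+e_i,\qquad i=1,\ldots,n,
\end{equation}
with regressors $\mathbf x_i=(z_i,\mathbf w_i^{\top})^{\top}\in\mathbb R^p$. The parameter of interest is the coefficient $\theta=\beta_1$ of $z_i$. Put $\rho_\alpha(r)=\alpha r^++(1-\alpha)r^-$. The slope part $\widehat\bbe(\alpha)$ of the $\alpha$-regression quantile of Koenker and Bassett \cite{KB} minimizes
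\begin{equation}\label{disp}
\mathcal D_\alpha(\mathbf b)=\min_{b_0}\sum_{i=1}^n\rho_\alpha(Y_i-b_0-\mathbf x_i^{\top}\mathbf b),\qquad 0<\alpha<1.
\end{equation}
This is Jaeckel's rank dispersion \cite{Jaeckel} with H\'ajek's scores. In particular, $\mathcal D_{k/n}(\mathbf b)$ is the sum of the $n-k$ largest centered residuals.

Jure\v{c}kov\'a \cite{J21} studied the dependence of $\widehat\bbe(\alpha)$ on $\alpha$. For i.i.d.\ errors with a smooth density $f$ and regular tails, she showed that $f(F^{-1}(\alpha))(\widehat\bbe(\alpha)-\bbe)$, normalized by the design, converges to a vector of Brownian bridges; see also \cite{GJ}. Portnoy \cite{Portnoy} obtained a nearly root-$n$ rate for the Gaussian approximation, and \cite{BCCF,BK} allow the dimension to grow. Confidence statements based on such limits are asymptotic and require regular error densities. This also applies to the regression rank score tests of \cite{GJKP}, although they do not estimate the density. The finite-sample regions of \cite{CHJ} require a correctly specified quantile, and they treat a single coefficient by projection.

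The unknown factor $f(F^{-1}(\alpha))$ does not affect the \emph{sign} of $\hat\theta(\alpha)-\theta$. Moreover, the time which a Brownian bridge spends below zero is uniform on $(0,1)$ (L\'evy \cite{Levy}). This suggests reading a confidence interval directly from the usual plot of the coefficient against $\alpha$: discard its lowest and its highest values, each over a set of levels of measure $\eps$, and report the range of the rest.

To allow for multiple solutions, let $\hat\theta^-(\alpha)$ and $\hat\theta^+(\alpha)$ be the infimum and supremum of $b_1$ over the minimizers of (\ref{disp}). With $|\cdot|$ denoting Lebesgue measure, define
\begin{gather}
G_n(b)=|\{\alpha:\hat\theta^-(\alpha)\le b\}|,\qquad G_n^*(b)=|\{\alpha:\hat\theta^+(\alpha)\ge b\}|,\label{G}\\
I_n(\eps)=\{b:\ G_n(b)>\eps,\ G_n^*(b)>\eps\},\qquad 0<\eps<1/2.\label{I}
\end{gather}
The interval $I_n(\eps)$ involves no standard error, bandwidth or resampling.

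For two samples of equal size, $G_n(0)$ is Galton's rank order statistic, whose null distribution is discrete uniform (Hodges \cite{Hodges}). See \cite{GH,BCM} for its asymptotics with general samples. Estimates which split the line into equally likely intervals are the \emph{typical values} of Hartigan \cite{Hartigan}, who obtained them from subsamples of symmetric observations. We know of no corresponding result for the regression quantile process.

Our aim is to determine how far the uniform law holds in regression with finite samples. For $p=1$ it is exact, by Sparre Andersen's theorem \cite{SA} on random walk bridges. With nuisance regressors, the sign of $\hat\theta(\alpha)-\theta$ is governed by the regression rank scores of Gutenbrunner and Jure\v{c}kov\'a \cite{GJ}. These need not be monotone in $\alpha$, and up to $p$ of them are fractional, so they do not generate a random walk. We deal with the first difficulty by a rearrangement inequality. For the second we prove a version of Sparre Andersen's theorem for the moving maxima of a bridge, valid for every distribution of the increments.

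\section{Occupation time of the slope process and its distribution}

Let $\mathbf W$ be the matrix with rows $\mathbf w_i^{\top}$, and let $\mathcal V\subset\mathbb R^n$ be spanned by $\mathbf 1$ and the columns of $\mathbf W$. Thus $\dim\mathcal V\le p$. Put $\tilde{\mathbf x}_i=(1,\mathbf x_i^{\top})^{\top}$. Each result below uses only those of the following conditions which it names.
\begin{description}
\item[(F1)] The errors are exchangeable and almost surely distinct.
\item[(F2)] The responses are independent, with distribution functions $F_{ni}$. There is a function $\tilde\bbe:(0,1)\to\mathbb R^{p+1}$ such that, for almost every $\alpha$,
$$F_{ni}\big(\tilde{\mathbf x}_i^{\top}\tilde\bbe(\alpha)+y\big)=\alpha+f_{ni}(\alpha)y+o(y)\quad\mbox{as }y\to0,$$
uniformly in $n$ and $i$, where $0<\inf_{n,i}f_{ni}(\alpha)\le\sup_{n,i}f_{ni}(\alpha)<\infty$.
\item[(X1)] The design is fixed and $n>p$. For every ordering of the vectors $\mathbf x_i-\bar{\mathbf x}$, any $p$ of the first $n-1$ partial sums are linearly independent.
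\item[(X2)] $\mathbf z=\mathbf v+\bze$, where $\mathbf v\in\mathcal V$ and the coordinates of $\bze$ are exchangeable given $(\mathbf W,\mathbf e)$.
\item[(X3)] The design is a fixed triangular array, $p$ is fixed, $\mathbf Q_n=\sum_i\tilde{\mathbf x}_i\tilde{\mathbf x}_i^{\top}$ is nonsingular, and $\max_i\tilde{\mathbf x}_i^{\top}\mathbf Q_n^{-1}\tilde{\mathbf x}_i\to0$ (Noether's condition).
\end{description}
Condition (X1) holds for Lebesgue almost every design. Replacing $\mathbf Y$ by $-\mathbf Y$ exchanges the roles of $G_n$ and $G_n^*$, so we state the results for $G_n$ only.

We begin with two exact laws. They follow quickly from the identities of \cite{SA} and \cite{KVZ}, once the connection is made. Let $c(m,j)$ be the number of permutations of $m$ objects with $j$ cycles.

\begin{THE}\label{exact}
Assume (F1) and (X1).

(i) Let $p=1$. The slopes $\hat\theta(k/n)$, $k=1,\ldots,n-1$, are unique, and the number of them below $\theta$ is uniformly distributed on $\{0,\ldots,n-1\}$.

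(ii) Let $p<m\le n$. Draw $m-1$ of the levels $1/n,\ldots,(n-1)/n$ at random without replacement. Let $\mathcal C_m$ be the set of minimizers of all convex combinations of the corresponding dispersions (\ref{disp}). Then
\begin{equation}\label{stirling}
P(\bbe\in\mathcal C_m)=\frac2{m!}\,\big[c(m,p+2)+c(m,p+4)+\cdots\big].
\end{equation}
\end{THE}
Summation by parts shows that $\mathcal C_n$ is the set of all Jaeckel R-estimates with nondecreasing, nonconstant scores. The probability that this set covers $\bbe$ thus depends neither on the design nor on the error distribution.

The main result concerns one coefficient in the presence of the others.

\begin{THE}\label{main}
(i) There is an absolute constant $C$ such that, under (X2), for all $n$, $p$, $\eps\ge0$ and $0<\eta\le1$,
\begin{equation}\label{bound}
P\big(G_n(\theta)\le\eps\mid\mathbf W,\mathbf e\big)\le(2+\eta)\,\eps+C\eta^{-3}\,\frac pn .
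\end{equation}
Hence $I_n(\eps)$ covers $\theta$ with probability at least $1-(4+2\eta)\eps-2C\eta^{-3}p/n$.

(ii) The order $p/n$ and the factor $2$ are best possible. Let $\mathbf z$ be the indicator of one uniformly chosen observation. If $n/p\ge2$ is an integer, there are $\mathbf W,\mathbf e$ with $P(G_n(\theta)=0)\ge p/n$. For each $0<\eps\le1/2$ there is a sequence of pairs $\mathbf W,\mathbf e$, with $p=3$ and $n\to\infty$, along which $P(G_n(\theta)\le\eps)\to2\eps$.
\end{THE}

The vector $\mathbf e$ in (\ref{bound}) is arbitrary. The response may therefore depend on $\mathbf w_i$ nonlinearly, and the errors may be heteroscedastic, discrete or dependent. Condition (X2) covers the following situations.
\begin{itemize}
\item Arbitrary doses are allotted to the units by a random permutation.
\item $z_i=\gamma_0+\mathbf w_i^{\top}\boldsymbol\gamma+\zeta_i$, with unknown coefficients and with i.i.d.\ $\zeta_i$ of unknown distribution, independent of $(\mathbf W,\mathbf e)$. This includes every coordinate of a normal design with any covariance matrix, independent of the errors.
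\item One unit is treated. Then $\hat\theta(\alpha)$ is its residual from the regression quantile of the other units. In this case (\ref{bound}) is a prediction bound, under exchangeability alone, for the rearranged regression quantiles of \cite{CFG}.
\end{itemize}
With $\eps=0$, the theorem says that a regressor with no effect gets a positive coefficient at all levels with probability at most $Cp/n$. The value of $C$ given by our proof is large, and we have not tried to reduce it.

The roles of $\mathbf z$ and $\mathbf e$ in the proof can be exchanged. Put
\begin{equation}\label{A}
\mathcal A_\alpha=\{\mathbf a\in[0,1]^n:\ \mathbf a-(1-\alpha)\mathbf 1\perp\mathcal V\},
\end{equation}
and let $\mathcal A_\alpha(\mathbf y)$ be the set of maximizers of $\mathbf a^{\top}\mathbf y$ over $\mathcal A_\alpha$. Its elements are the regression rank scores of $\mathbf y$. Let $\hat{\mathbf a}(\alpha,\mathbf y)$ be the lexicographically smallest of them.

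\begin{CO}\label{dual}
Let the design be fixed with $\mathbf z\notin\mathcal V$, and let the errors be exchangeable. Put $\mathbf c_\alpha=\hat{\mathbf a}(\alpha,\mathbf z)-(1-\alpha)\mathbf 1$ and $\tilde\theta(\alpha)=\mathbf c_\alpha^{\top}\mathbf Y/\mathbf c_\alpha^{\top}\mathbf z$. Then the probability that $|\{\alpha:\tilde\theta(\alpha)\le\theta\}|\le\eps$ is at most the right side of (\ref{bound}).
\end{CO}
For $p=1$, the $\tilde\theta(\alpha)$ are grouping estimates of the type introduced by Wald \cite{Wald}. Finite-sample tests in the setting of the corollary, constructed from permutations, are given in \cite{LB,Guan}.

We return to the slope process and consider fixed designs. Under (F2), let $\theta(\alpha)$ be the component of $\tilde\bbe(\alpha)$ which belongs to $z_i$; it need not be constant. Let $s_n^2$ be the corresponding diagonal element of $\mathbf Q_n^{-1}$, and put
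$$T_n=|\{\alpha:\hat\theta^-(\alpha)\le\theta(\alpha)\}|.$$

\begin{THE}\label{fixed}
Assume (F2) and (X3), and let $0<\eps<1/2$.

(i) $\limsup_nP(T_n\le\eps)\le2\eps$.

(ii) If $f_{ni}(\alpha)$ has the form $g(\alpha)/\sigma_{ni}$, then $T_n$ converges in distribution to the uniform law on $(0,1)$.

(iii) If $\theta(\alpha)$ is constant, then $I_n(\eps)$ has length $O_p(s_n)$.

In particular, assume (X3), and let the errors in (\ref{model}) be i.i.d.\ with an arbitrary density. Then $P(\theta\in I_n(\eps))\to1-2\eps$, and $I_n(\eps)$ has length $O_p(s_n)$.
\end{THE}
If $\theta(\alpha)\le0$ for all $\alpha$, then $G_n(0)\ge T_n$. By (i), $2G_n(0)$ is therefore an asymptotically valid $p$-value for this hypothesis, under any heteroscedasticity allowed by (F2). The length in (iii) has the root-$n$ order, but we make no claim of efficiency.

For fixed designs these limits need not be uniform in the error distribution, so (X2) cannot be replaced by i.i.d.\ errors in Theorem \ref{main}. Indeed, take $k$ samples of equal size, and let $\theta$ be the mean of the last $k-1$ locations minus the first. Let $e_i=\exp(\lambda\xi_i)$, with $\xi_i$ uniform on $(0,1)$, and let $\lambda\to\infty$ with $n$ fixed. In the limit, $\hat\theta(\alpha)\le\theta$ exactly when the errors of the first sample have the largest $\alpha$-quantile. Hence $EG_n(\theta)\to1/k$, however large $n$ is.

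For normal designs the limit is uniform in the error distribution, and it holds for all $p=o(n)$.

\begin{THE}\label{normal}
Let the $\mathbf x_i$ be i.i.d.\ nondegenerate normal vectors. Let the errors be independent of them and i.i.d.\ with a continuous distribution function $F$. Both distributions may change with $n$. If $p/n\to0$, then $G_n(\theta)$ converges in distribution to the uniform law, and $P(\theta\in I_n(\eps))\to1-2\eps$.
\end{THE}
All these statements are proved in Section 3.

\section{Proofs}

Two elementary facts are used repeatedly. The first expresses the sign of the slope through the rank scores of the errors.

\begin{LE}\label{sign}
$\hat\theta^-(\alpha)>\theta$ if and only if $(\mathbf a-(1-\alpha)\mathbf 1)^{\top}\mathbf z>0$ for all $\mathbf a\in\mathcal A_\alpha(\mathbf e)$.
\end{LE}
\textbf{Proof.} We have $\rho_\alpha(r)=\max_{0\le a\le1}(a-1+\alpha)r$. By linear programming duality, the minimum of (\ref{disp}) subject to $b_1=b$ equals
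\begin{equation}\label{profile}
\max_{\mathbf a\in\mathcal A_\alpha}(\mathbf a-(1-\alpha)\mathbf 1)^{\top}\big(\mathbf e-(b-\theta)\mathbf z\big).
\end{equation}
This function of $b$ is nonnegative, convex and piecewise linear. All its minimizers exceed $\theta$ if and only if its right derivative at $\theta$ is negative. That derivative is the maximum of $-(\mathbf a-(1-\alpha)\mathbf 1)^{\top}\mathbf z$ over $\mathcal A_\alpha(\mathbf e)$. \hfill$\Box$\\

The second is the cyclic argument behind Sparre Andersen's theorem. Let $\zeta_1,\ldots,\zeta_n$ be exchangeable with sum zero. Put $S_k=\zeta_1+\cdots+\zeta_k$, and extend $S_k$ to all integers with period $n$. For an integer $d\ge0$ put
\begin{equation}\label{MN}
M_k=\max(S_k,\ldots,S_{k+d}),\qquad N(y)=\#\{0\le k<n:\ M_k\le y\}.
\end{equation}
A rotation of $\bze$ by $j$ places turns $(M_k)_k$ into $(M_{k+j}-S_j)_k$. Hence the ranks $N(M_j)$, $0\le j<n$, have the same distribution. At most $t$ of them are $\le t$, so
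\begin{equation}\label{cyclic}
P(N(M_0)\le t)\le t/n,\qquad t\ge0.
\end{equation}
If $M_0,\ldots,M_{n-1}$ are almost surely distinct, then $N(M_0)$ is uniform on $\{1,\ldots,n\}$.

\subsection*{Proof of Theorem \ref{exact}}
List the observations in decreasing order of their errors. By (F1), this order is a uniform random permutation. Let $\mathbf S_l$ be the sum of the first $l$ vectors $\mathbf x_i-\bar{\mathbf x}$ in the list. Near $\bbe$, the function $\mathcal D_{k/n}$ is linear with gradient $-\mathbf S_{n-k}$.

For $p=1$, condition (X1) says that no nonempty proper subset of the numbers $z_i-\bar z$ has sum zero. Thus $\mathcal D_{k/n}$ has no flat piece, its minimizer is unique, and this minimizer is below $\theta$ exactly when $S_{n-k}<0$. The numbers $S_0,\ldots,S_{n-1}$ are distinct, so the cyclic argument with $d=0$ gives (i).

In (ii), convexity shows that $\bbe\in\mathcal C_m$ if and only if the origin lies in the convex hull of the $m-1$ selected vectors $\mathbf S_l$. The selected indices split $n$ into a uniform random composition with $m$ positive parts. Hence these vectors are the partial sums of $m$ exchangeable vectors with total zero. We now use the following theorem of Kabluchko, Vysotsky and Zaporozhets \cite[Theorem 2.1]{KVZ}. If $m>p$ exchangeable vectors in $\mathbb R^p$ sum to zero, and any $p$ of their first $m-1$ partial sums are almost surely linearly independent, then the convex hull of these $m-1$ sums contains the origin with the probability in (\ref{stirling}). This proves (ii). Random subsets of partial sums were studied in \cite{KVZ2}. \hfill$\Box$

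\subsection*{Proof of Theorem \ref{main}}
For a measurable map $\mathbf a:(0,1)\to\mathbb R^n$ put
$$L[\mathbf a]=|\{\alpha:\ \mathbf a(\alpha)^{\top}\bze\le0\}|.$$
Let $\mathbf a^{\downarrow}(\alpha)$ be $\mathbf a(\alpha)$ with its coordinates in nonincreasing order. The sorting permutation may depend on $\alpha$. The next lemma is proved by two-point symmetrization, a device used in analysis by Baernstein and Taylor \cite{BT}.

\begin{LE}\label{sort}
If $\bze$ is exchangeable and $\phi$ is convex on $[0,1]$, then $E\phi(L[\mathbf a])\le E\phi(L[\mathbf a^{\downarrow}])$.
\end{LE}
\textbf{Proof.} Fix $i<j$. Obtain $\mathbf a'(\alpha)$ from $\mathbf a(\alpha)$ by putting the larger of the coordinates $i,j$ in place $i$ and the smaller in place $j$. Obtain $\bze^+$ from $\bze$ in the same way, and $\bze^-$ in the opposite way. Put $B^\pm=\{\alpha:\mathbf a(\alpha)^{\top}\bze^\pm\le0\}$. By exchangeability,
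$$2E\phi(L[\mathbf a])=E\big[\phi(|B^+|)+\phi(|B^-|)\big].$$
For each $\alpha$, the numbers $\mathbf a'(\alpha)^{\top}\bze^+$ and $\mathbf a'(\alpha)^{\top}\bze^-$ are the maximum and the minimum of the two numbers $\mathbf a(\alpha)^{\top}\bze^\pm$. Therefore
$$2E\phi(L[\mathbf a'])=E\big[\phi(|B^+\cap B^-|)+\phi(|B^+\cup B^-|)\big].$$
The second pair of measures has the same sum as the first and is more spread out. Hence $E\phi(L[\mathbf a])\le E\phi(L[\mathbf a'])$. A fixed finite sequence of pairs $(i,j)$, such as that of bubble sort, sorts every vector. The lemma follows by iteration. \hfill$\Box$\\

After sorting, the fractional rank scores will produce local averages of the bridge $S_k$, which we bound by its moving maxima. The cyclic bound (\ref{cyclic}) compares these maxima with $M_0$, whereas we have to compare them with the lower level $S_0=0$. The following proposition makes this step.

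\begin{PR}\label{moving}
There is an absolute constant $C$ such that, in the notation (\ref{MN}), for all $d\ge1$, $t\ge0$ and $0<\eta\le1$,
\begin{equation}\label{mov}
P(N(0)\le t)\le(1+\eta)\frac tn+C\eta^{-3}\frac dn .
\end{equation}
\end{PR}
\textbf{Proof.} We cut the bridge into blocks of random length and split each block at its maximum. The splitting is the combinatorial form of the Wiener--Hopf factorization \cite[Chapter XII]{Feller}; Doney \cite{Doney} applied it blockwise to bound L\'evy processes. We then show that the probability of staying high is almost log-convex in the number of ascending parts by which the path is lifted.

We may assume that $t$ is an integer. Conditioning on the values of the increments, we may also assume that $\bze$ is a uniform random ordering of $n$ labelled \emph{letters} with fixed real values. Put
$$B=4e^8,\qquad m=\lfloor\eta n/d\rfloor .$$
It suffices to prove (\ref{mov}) for $\eta\le1/(16B^2)$ with $1+C\eta$ in place of $1+\eta$, since $\eta$ can then be rescaled by an absolute factor. We may assume $m\ge100\eta^{-2}$, since otherwise $101\eta^{-3}d/n>1$.

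\medskip\noindent\textit{Step 1: random blocks.}
Independently of $\bze$, choose integers $0=\tau_0\le\tau_1\le\cdots\le\tau_m=n$ uniformly among all such sequences. Equivalently, shuffle $m-1$ bars among the $n$ letters. Let $\omega_j$ be the word formed by the letters in places $\tau_{j-1}+1,\ldots,\tau_j$. Then $(\omega_1,\ldots,\omega_m)$ is uniform among all $m$-tuples of possibly empty words which together use each letter once. Also $E\tau_j=jn/m$.

For $2\le K\le m/2$, let $y_K$ be the $(t+1)$-th smallest of the numbers
$$M_k,\qquad\tau_K\le k\le\tau_{m-K}-d,$$
with $y_K=\infty$ if there are at most $t$ such $k$. Then $y_K$ is nondecreasing in $K$, and
\begin{equation}\label{incl}
\{N(0)\le t\}\subset\{y_K>0\}.
\end{equation}
If $y_K>M_0$, then $N(M_0)\le t+\tau_K+(n-\tau_{m-K})+d$. Apply (\ref{cyclic}) conditionally on the bars, and use $d/n\le1/m$. This gives
\begin{equation}\label{base}
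P(y_K>M_0)\le\delta_K:=\frac tn+\frac{3K}m .
\end{equation}

\noindent\textit{Step 2: log-convexity.}
Call a word \emph{low} if all its partial sums are $\le0$; the empty word is low. Call it a \emph{ladder word} if its total is positive and all its earlier partial sums are $\le0$. Cutting at the strict records of the partial sums gives a bijection between words and finite lists of ladder words followed by one low word.

Let $U_j\ge0$ be the total of the ladder words of $\omega_j$. It is the largest partial sum of $\omega_j$, the empty sum included. Define
\begin{align*}
\pi_K(j)&=P(y_K+U_m+\cdots+U_{m-j+1}>0),\qquad 0\le j<K,\\
\pi_K(-1)&=P(y_K-U_1>0).
\end{align*}
Thus $\pi_K(0)=P(y_K>0)$. For $j\ge0$, $\pi_K(j)$ is nondecreasing in both $j$ and $K$.

Condition on the middle words $\omega_{K+1},\ldots,\omega_{m-K}$, on the low part of each of the $2K$ outer words, and on the set $\Omega$ of all ladder words of the outer words. Then
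$$y_K=U_1+\cdots+U_K+H,$$
where $H\in(-\infty,\infty]$ is determined by the conditioning. By the bijection, the $\nu$ elements of $\Omega$ are arranged uniformly at random into $2K$ ordered lists.

For $-1\le j<K$, the event defining $\pi_K(j)$ says that $H$ plus the total of $K+j$ specified lists is positive. There are $\Gamma(l+r)/\Gamma(l)$ ways of arranging $r$ distinct objects into $l$ ordered lists. Summing over the set $A$ of ladder words in the specified lists, we obtain
$$\pi_K(j)=E\sum_{A\subset\Omega}I[H+\mathrm{total}(A)>0]\,
\frac{\Gamma(K+j+\#A)\,\Gamma(K-j+\nu-\#A)\,\Gamma(2K)}{\Gamma(K+j)\,\Gamma(K-j)\,\Gamma(2K+\nu)} .$$
The function $\Gamma$ is log-convex, and H\"older's inequality shows that sums and expectations preserve log-convexity. Hence
\begin{equation}\label{logconv}
\Psi_K(j)=\kappa_K(j)\,\pi_K(j),\qquad \kappa_K(j)=\frac{\Gamma(K+j)\Gamma(K-j)}{\Gamma(K)^2},
\end{equation}
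is log-convex on $-1\le j<K$. Here $\kappa_K(-1)=K/(K-1)$, and for $0\le j\le K/2$,
\begin{equation}\label{kappa}
1\le\kappa_K(j)=\prod_{i=1}^j\Big(1+\frac{2i-1}{K-i}\Big)\le\exp(2j^2/K).
\end{equation}

\noindent\textit{Step 3: the value at $j=-1$.}
Let $K+1\le m/2$. If $\tau_1\ge d$, then $U_1\ge M_0$. By (\ref{base}),
$$\pi_K(-1)\le\delta_K+P(\tau_1<d,\ y_K>0).$$
The variable $y_K$ is determined by $\bze$ and $\tau_K,\ldots,\tau_{m-1}$. Given these, the probability of $\tau_1=i$ is nonincreasing in $i$. Also $P(\tau_1=0)=(m-1)/(n+m-1)\le\eta/d$. Therefore
$$P(\tau_1<d,\ y_K>0)\le d\,P(\tau_1=0,\ y_K>0)\le\eta\,P(y_K>0\mid\tau_1=0).$$
The law of the bars given $\tau_1=0$ is obtained from their unconditional law by moving one uniformly chosen bar to the far left. After this move, the new interval $[\tau_K,\tau_{m-K}]$ contains the old interval $[\tau_{K+1},\tau_{m-K-1}]$. So the new $y_K$ is at most the old $y_{K+1}$, and
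\begin{equation}\label{minus}
\pi_K(-1)\le\delta_K+\eta\,\pi_{K+1}(0).
\end{equation}

\noindent\textit{Step 4: a bound at all scales.}
Let $s$ run over the powers of two with $s\ge4$ and $s^2\le m/2$, and put
$$X=\max\Big\{3,\ \max_s\pi_{s^2}(s)/\delta_{s^2}\Big\}<\infty .$$
For the largest $s$ we have $\delta_{s^2}\ge3/8$, so its ratio is less than $3$. Take any other $s$, and put $K=s^2$. By monotonicity, both $\pi_K(2s)$ and $\pi_{K+1}(0)$ are at most
$$\pi_{4K}(2s)\le X\delta_{4K}\le4X\delta_K .$$
From (\ref{kappa}) and (\ref{minus}) we get
\begin{equation}\label{ends}
\Psi_K(-1)\le\frac K{K-1}(1+4\eta X)\,\delta_K,\qquad\Psi_K(2s)\le BX\delta_K .
\end{equation}
Write $s=\vartheta\cdot(-1)+(1-\vartheta)\cdot2s$, where $\vartheta=s/(2s+1)\ge1/3$. By log-convexity,
$$\pi_K(s)/\delta_K\le[2(1+4\eta X)]^{\vartheta}(BX)^{1-\vartheta}.$$
If $X>3$, the left side equals $X$ for some such $s$. It follows that
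$$X\le2B^2(1+4\eta X)\le2B^2+X/2 .$$
In either case $X\le4B^2$.

\medskip\noindent\textit{Step 5: conclusion.}
Take the power of two with $1/\eta\le s<2/\eta$. Since $4s^2\le m/2$, the bounds (\ref{ends}) hold for $K=s^2$. Use (\ref{incl}), and interpolate $\Psi_K(0)=\pi_K(0)$ between $j=-1$ and $j=2s$:
$$P(N(0)\le t)\le\frac K{K-1}(1+4\eta X)(BX)^{1/(2s+1)}\,\delta_K\le(1+C\eta)\,\delta_K .$$
Finally, $m\ge\eta n/(2d)$ gives $\delta_K\le t/n+24\eta^{-3}d/n$. \hfill$\Box$\\

\noindent\textbf{Proof of part (i).} Condition on $(\mathbf W,\mathbf e)$, and put $\mathbf a(\alpha)=\hat{\mathbf a}(\alpha,\mathbf e)$. This map is semialgebraic, hence measurable. Since $\mathbf 1\in\mathcal V$, we may assume $\sum_i\zeta_i=0$. Then $(\mathbf a(\alpha)-(1-\alpha)\mathbf 1)^{\top}\mathbf z=\mathbf a(\alpha)^{\top}\bze$, and Lemma \ref{sign} gives
$$G_n(\theta)\ge L[\mathbf a].$$

The point $\mathbf a(\alpha)$ is a vertex of the polytope (\ref{A}), so at most $p$ of its coordinates lie in $(0,1)$. Its coordinates sum to $n(1-\alpha)$. Let $k$ of them equal $1$, and put $l=\lfloor n(1-\alpha)\rfloor$. Then $k\le l\le k+p$. With $a_0^{\downarrow}=1$ and $a_{n+1}^{\downarrow}=0$,
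$$\mathbf a^{\downarrow}(\alpha)^{\top}\bze=\sum_{j=0}^n\big(a_j^{\downarrow}(\alpha)-a_{j+1}^{\downarrow}(\alpha)\big)S_j$$
is a convex combination of $S_k,\ldots,S_{k+p}$. It is therefore at most $M_{l-p}$, if we take $d=2p$ in (\ref{MN}). Each $l\in\{0,\ldots,n-1\}$ corresponds to a set of levels of measure $1/n$. Hence
$$L[\mathbf a^{\downarrow}]\ge N(0)/n .$$

We pass from convex functions to probabilities as in Meng \cite{Meng}. For $\eps>0$, Lemma \ref{sort} and Proposition \ref{moving} give
\begin{align}
P(L[\mathbf a]\le\eps)&\le\frac1\eps E(2\eps-L[\mathbf a])^+\le\frac1\eps E(2\eps-N(0)/n)^+\nonumber\\
&=\frac1\eps\int_0^{2\eps}P(N(0)\le nu)\,du\le2(1+\eta)\eps+4C\eta^{-3}\frac pn .\label{final}
\end{align}
Replacing $\eta$ by $\eta/2$ and enlarging $C$ gives (\ref{bound}). The case $\eps=0$ follows by letting $\eps\downarrow0$. The coverage bound follows from (\ref{bound}) and its analogue for $G_n^*$. \hfill$\Box$\\

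\noindent\textbf{Proof of part (ii).} Let $J$ be the chosen observation, and put $u=1-\alpha$. By Lemma \ref{sign}, a level is not counted in $G_n(\theta)$ if $a_J>u$ for all $\mathbf a\in\mathcal A_\alpha(\mathbf e)$.

First let $\mathcal V$ be spanned by the indicators of $p$ groups of size $n/p$, and let the errors be distinct. With probability $p/n$, observation $J$ has the largest error in its group. Then $a_J=\min(1,un/p)>u$ for all $0<u<1$, so $G_n(\theta)=0$.

For the second assertion, take large integers $k,r$, and put $h=\lfloor\eps k\rfloor-1$. The sample consists of $k$ clusters of $r$ units each, together with $k$ auxiliary units. The first nuisance regressor is the indicator of the auxiliary units. Call the second one $w$.

In cluster $j\le2h$ put $e=1$ and $w=j-h-1/2$. In the other clusters put $e=w=0$. For $0\le l\le k$ define a set of $l$ clusters by
$$B_l=\{2h-l+1,\ldots,2h\}\ \mbox{ if }h<l<2h,\qquad B_l=\{1,\ldots,l\}\ \mbox{ otherwise}.$$
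Let $\psi_l$ be the sum of $w$ over the units of these clusters, so that $\psi_0=\psi_k=0$. Give the $l$-th auxiliary unit the values $e=-l$ and $w=\psi_{l-1}-\psi_l$.

The constraints (\ref{A}) now say that the auxiliary scores sum to $ku$, that the cluster scores sum to $rku$, and that $\sum_iw_ia_i=0$. At $u=l/k$ they are satisfied by the indicator of the first $l$ auxiliary units and the clusters in $B_l$. Linear interpolation in $u$ gives a feasible vector $\mathbf a^*$ for every $u$.

Under the first two constraints alone, $\mathbf a^*$ maximizes both the auxiliary part and the cluster part of $\mathbf a^{\top}\mathbf e$. Hence every optimal $\mathbf a$ does the same. Thus $\mathbf a$ agrees with $\mathbf a^*$ on the auxiliary units. It equals $1$ on the clusters $j\le2h$ if $ku\ge2h$, and it vanishes on the other clusters if $ku\le2h$.

Let $l<ku<l+1$, with $l<2h$ and $l\ne h$. By the third constraint, $\sum w_ia_i$ over the clusters $j\le2h$ is the same as for $\mathbf a^*$. For the given total of the scores, this value is the least possible if $l<h$ and the greatest possible if $l>h$. Hence $\mathbf a=1$ on the clusters in $B_l$.

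Each $j\le2h$ belongs to $B_l$ for exactly $(h-j)^++\min(j-1,h-1)=h-1$ of these values of $l$. So whenever $J$ lies in a cluster $j\le2h$,
$$G_n(\theta)\le\frac{2h-(h-1)}k\le\eps .$$
This happens with probability $2hr/(k(r+1))$, which tends to $2\eps$ as $k,r\to\infty$. Part (i) gives the matching upper limit. \hfill$\Box$

\subsection*{Proof of Corollary \ref{dual}}
By the duality used in (\ref{profile}), $\mathbf c_\alpha^{\top}\mathbf z=\min_{\mathbf v\in\mathcal V}\sum_i\rho_\alpha(z_i-v_i)>0$. Hence $\tilde\theta(\alpha)\le\theta$ if and only if $\hat{\mathbf a}(\alpha,\mathbf z)^{\top}(\mathbf e-\bar e\mathbf 1)\le0$. The derivation of (\ref{final}) applies with $\mathbf a(\alpha)=\hat{\mathbf a}(\alpha,\mathbf z)$ and $\bze=\mathbf e-\bar e\mathbf 1$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{fixed}}
We first recall the standard expansion at one level \cite{Pollard,Knight}. Put $\mathbf u_i=\mathbf Q_n^{-1/2}\tilde{\mathbf x}_i$, so that $\sum_i\mathbf u_i\mathbf u_i^{\top}$ is the identity and $\max_i\|\mathbf u_i\|\to0$. Fix a level $\alpha$ at which (F2) holds, and put $r_i=Y_i-\tilde{\mathbf x}_i^{\top}\tilde\bbe(\alpha)$,
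$$\mathbf Z_n(\alpha)=\sum_i\mathbf u_i(\alpha-I[r_i\le0]),\qquad\mathbf H_n(\alpha)=\sum_if_{ni}(\alpha)\mathbf u_i\mathbf u_i^{\top}.$$
For fixed $\mathbf h$,
$$\sum_i[\rho_\alpha(r_i-\mathbf u_i^{\top}\mathbf h)-\rho_\alpha(r_i)]
=-\mathbf h^{\top}\mathbf Z_n(\alpha)+\sum_i\int_0^{\mathbf u_i^{\top}\mathbf h}\big(I[r_i\le y]-I[r_i\le0]\big)dy .$$
By (F2), the last sum has mean $\frac12\mathbf h^{\top}\mathbf H_n(\alpha)\mathbf h+o(1)$. Its terms are independent and lie in $[0,\max_i|\mathbf u_i^{\top}\mathbf h|]$, so its variance tends to zero.

The eigenvalues of $\mathbf H_n(\alpha)$ stay away from $0$ and $\infty$. Apply the convexity argument of \cite{Pollard} along subsequences on which $\mathbf H_n(\alpha)$ converges. It shows that all minimizers in $\mathbf h$ are within $o_p(1)$ of $\mathbf H_n(\alpha)^{-1}\mathbf Z_n(\alpha)$. Therefore
\begin{equation}\label{lin}
s_n^{-1}\big(\hat\theta^\pm(\alpha)-\theta(\alpha)\big)=\mathbf v_n(\alpha)^{\top}\mathbf Z_n(\alpha)+o_p(1),\qquad\mathbf v_n(\alpha)=\mathbf H_n(\alpha)^{-1}\mathbf q_n,
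\end{equation}
where $\mathbf q_n$ is a unit vector not depending on $\alpha$. By Lindeberg's theorem, at finitely many such levels $\mathbf Z_n$ converges in distribution to a vector $\mathbf B=(B_0,\ldots,B_p)$ of independent Brownian bridges.

Let $\phi$ be continuous and convex on $[0,1]$. The function
$$\phi_k(y_1,\ldots,y_k)=\phi\Big(k^{-1}\sum_jI[y_j\le0]\Big)$$
is bounded and supermodular. By Jensen's inequality,
\begin{equation}\label{jensen}
E\phi(T_n)\le\int_{(0,1)^k}E\phi_k\big((\hat\theta^-(\alpha_j)-\theta(\alpha_j))_{j\le k}\big)\,d\alpha_1\cdots d\alpha_k .
\end{equation}
By (\ref{lin}), for almost every $(\alpha_1,\ldots,\alpha_k)$, each subsequential limit of the integrand has the form $E\phi_k((\mathbf v_j^{\top}\mathbf B(\alpha_j))_j)$, with unit vectors $\mathbf v_j$. The normal vector here has covariances $\mathbf v_j^{\top}\mathbf v_l\,(\min(\alpha_j,\alpha_l)-\alpha_j\alpha_l)$. It thus has the same variances as $(B_0(\alpha_j))_j$, and no larger covariances.

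For centered normal vectors with equal variances, increasing the covariances does not decrease the expectation of a bounded supermodular function (M\"uller and Scarsini \cite{MS}). Fatou's lemma in (\ref{jensen}) now gives
$$\limsup_nE\phi(T_n)\le\int_{(0,1)^k}E\phi_k\big((B_0(\alpha_j))_j\big)\,d\alpha_1\cdots d\alpha_k .$$
As $k\to\infty$, the right side tends to $E\phi(|\{\alpha:B_0(\alpha)\le0\}|)=\int_0^1\phi(u)\,du$, by the law of large numbers and L\'evy's uniform law. The choice $\phi(u)=(2\eps-u)^+/\eps$ proves (i).

In (ii), the direction of $\mathbf v_n(\alpha)$ does not depend on $\alpha$, so all the $\mathbf v_j$ coincide. By dominated convergence,
\begin{equation}\label{moments}
ET_n^k\to\int_{(0,1)^k}P\big(B_0(\alpha_j)\le0,\ j\le k\big)\,d\alpha_1\cdots d\alpha_k=\frac1{k+1}
\end{equation}
for every $k$. This proves (ii).

For (iii), let $\Delta_n(A)$ be the measure of the levels at which $\hat\theta^-(\alpha)$ or $\hat\theta^+(\alpha)$ differs from $\theta$ by more than $As_n$. By (\ref{lin}), Fatou's lemma and dominated convergence, $\limsup_nE\Delta_n(A)\to0$ as $A\to\infty$. If $\Delta_n(A)\le\eps$, then $I_n(\eps)\subset[\theta-As_n,\theta+As_n]$. This proves (iii).

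Finally, let the errors be i.i.d.\ with density $f$. Then $F'(x)=f(x)\in(0,\infty)$ for $F$-almost every $x$, hence at $x=F^{-1}(\alpha)$ for almost every $\alpha$. So (F2) holds with $f_{ni}(\alpha)=f(F^{-1}(\alpha))$ and $\theta(\alpha)=\theta$. By (ii), both $G_n(\theta)$ and $G_n^*(\theta)$ are asymptotically uniform. Their sum is at least $1$, so they cannot both be $\le\eps$. The coverage therefore tends to $1-2\eps$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{normal}}
An affine change of the $\mathbf w_i$ leaves $\mathcal V$ unchanged, so we may take them standard normal. Then $\|\mathbf W\|=O_p(\sqrt n)$ in operator norm, and $\|\bar{\mathbf w}\|=o_p(1)$. Also $\mathbf z=\mathbf v+\sigma\bze$, where $\mathbf v\in\mathcal V$, $\sigma>0$, and $\bze$ is standard normal and independent of $(\mathbf W,\mathbf e)$.

Fix $\alpha$, and let $b_0+\mathbf w^{\top}\mathbf g$ be an $\alpha$-regression quantile fit of $\mathbf e$. Almost surely, at most $p$ residuals vanish, and any $p$ rows of $(\mathbf 1,\mathbf W)$ are linearly independent. By complementary slackness, $\mathcal A_\alpha(\mathbf e)$ is then a single point $\mathbf a$. It differs from $\chi_i=I[e_i>b_0+\mathbf w_i^{\top}\mathbf g]$ in at most $p$ places. We claim that
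\begin{equation}\label{close}
n^{-1}\sum_i\big|\chi_i-I[e_i>b_0]\big|=o_p(1).
\end{equation}

The left side is zero if $\mathbf g=\mathbf 0$. Otherwise write $\mathbf g=r\mathbf u$, with $r>0$ and $\|\mathbf u\|=1$. The constraint (\ref{A}) gives
$$\Big|n^{-1}\sum_i\chi_i\mathbf w_i^{\top}\mathbf u\Big|\le\|\bar{\mathbf w}\|+\sqrt p\,\|\mathbf W\|/n=o_p(1).$$
Intersections and symmetric differences of two half-spaces in the variables $(\mathbf w,e)$ form a class of VC dimension $O(p)=o(n)$. By the Vapnik--Chervonenkis inequality \cite{VC}, their empirical frequencies are uniformly within $o_p(1)$ of their probabilities, whatever $F$ is. Write
$$\mathbf w^{\top}\mathbf u=\int_0^\infty\big(I[\mathbf w^{\top}\mathbf u>y]-I[\mathbf w^{\top}\mathbf u<-y]\big)dy .$$
The range $y>A$ contributes at most $\|\mathbf W\|^2/(nA)$ to the empirical mean above, and at most $1/A$ to its population counterpart. Since $A$ is arbitrary, the population counterpart is also $o_p(1)$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, this means that
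$$\int\varphi\big((x-b_0)/r\big)\,dF(x)=o_p(1).$$
The population counterpart of the left side of (\ref{close}) is $\int\Phi(-|x-b_0|/r)\,dF(x)$. Since $\Phi(-y)\le2\varphi(y)$ for $y\ge0$, the claim follows.

The scores $a_i$ sum to $n(1-\alpha)$, and the sets $\{i:e_i>b_0\}$ and $\{i:F(e_i)>\alpha\}$ are nested. Hence (\ref{close}) implies $n^{-1}\sum_i|a_i-I[F(e_i)>\alpha]|=o_p(1)$. Computing the variance given $(\mathbf W,\mathbf e)$, we obtain
$$n^{-1/2}(\mathbf a-(1-\alpha)\mathbf 1)^{\top}\bze=n^{-1/2}\sum_i\zeta_i\big(\alpha-I[F(e_i)\le\alpha]\big)+o_p(1).$$
The law of the process on the right does not depend on $F$, and its finite-dimensional distributions converge to those of a Brownian bridge. By Lemma \ref{sign}, (\ref{moments}) holds with $G_n(\theta)$ in place of $T_n$. The coverage statement follows as in Theorem \ref{fixed}. \hfill$\Box$

\end{document}
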